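# Top Hits Are a Universal Summary for Communication-Efficient False Discovery Rate Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many sites test a common set of hypotheses, each in its own linear model, and each sends one short message to a center. The effects may vary across sites in an unknown way. We show that a single protocol is nearly optimal under every exchangeable form of this heterogeneity: each site lists its nominally significant coefficients, with signs and rounded $p$-values. The protocol controls the false discovery rate (FDR) in finite samples for any full-rank designs, under optional stopping and selective reporting. For sparse signals and a wide range of budgets, suppose that some one-shot protocol, even one tailored to the law of the effects, attains vanishing FDR and full power on orthogonal designs. Then listing the top hits does so on all designs, with asymptotically twice the bits and an arbitrarily small fraction of additional sites. The factor two is optimal. For every given effect distribution we also determine the sharp communication threshold. The main tool is a sharp data processing inequality that holds uniformly over Gaussian mixtures.

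## 1 Introduction

A meta-analysis rarely sees the data behind its studies. Often it sees only a table of each study's most significant findings. Such tables look like a poor use of limited space, since they discard the weak evidence that a meta-analysis is meant to accumulate.

Su, Qian and Liu [15] asked how little communication is needed to control the false discovery rate [4] across decentralized linear models while retaining power. Their method aggregates knockoff statistics [3] and sends about $p$ bits per site for $p$ hypotheses. Their model lets the coefficients differ between sites. Their lower bound, which is tight up to logarithms, concerns one example in which the coefficients are identical. Later bounds for sparse means [1, 5] also assume a common parameter.

Heterogeneity changes the problem. An effect may be small and shared, random with mean zero, or large at a handful of sites, and the sites do not know which. A summary that is efficient for one pattern can be nearly useless for another. We show that the table of top hits is, up to a factor of two, the best summary for all of these patterns at once.

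### 1.1 Problem Setup and Contributions

Site $i=1,\dots,m$ observes
$$y^i=X^i\beta^i+z^i,\qquad z^i\sim\mathcal N(0,\sigma_i^2I),$$
where $X^i\in\mathbb R^{n_i\times p}$ has full column rank, $\nu_i=n_i-p\ge1$, and the noise vectors are independent. Hypothesis $j$ is null if $\beta^i_j=0$ for all $i$. The FDR is the expected fraction of nulls among the rejections. Let $\theta_{ij}$ be $\beta_j^i$ divided by the true standard error of its least-squares estimate.

FDR control will hold for all coefficients. To study power, we let
$$\theta_{ij}=s_jV_j\vartheta_{ij},\qquad V_j\sim\text{Bernoulli}(\epsilon),\qquad G_j\sim\Pi,\qquad \vartheta_{1j},\vartheta_{2j},\dots\overset{\text{iid}}\sim G_j, \tag{1}$$
independently over $j$, with $V_j$ independent of the rest. The signs $s_j\in\{\pm1\}$ are fixed, and $\Pi$ is any law on probability measures on $\mathbb R$. Each hypothesis thus has its own pattern of heterogeneity. By de Finetti's theorem, this covers every infinite exchangeable sequence of effects. With $k=\epsilon p$, the power is the expected number of rejections with $V_j=1$, divided by $k$.

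In a *protocol with budget $B$*, each site sends one prefix-free message, and the expected total length is at most $B$ bits. The protocol may use shared and private randomness and may code all coordinates jointly. It may know $\Pi,s,\epsilon$, the designs and the variances. It is *consistent* if its FDR tends to zero and its power tends to one. We let $p\to\infty$ with
$$\epsilon=p^{-\kappa},\qquad 1\ll m\le p^{O(1)},\qquad \nu_i\ge\log^3p,\qquad k\log p\ll B/m\ll p, \tag{2}$$
where $\kappa\in(0,1)$ is fixed. A site can therefore afford to name $k$ variables, but not to spend a bit on every variable. The law $\Pi$ may depend on $p$ in any way.

Our contributions are as follows.

1. **Universality.** Top-hit aggregation depends only on $p$, the budget per site and the nominal level. It matches every consistent protocol for orthogonal designs, using twice the bits and slightly more sites (Theorem 4.1). No factor below two is possible (Proposition 4.7).
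2. **A sharp threshold.** For each effect distribution, an explicit one-dimensional integral decides whether a budget suffices (Theorem 4.2). This gives the exact leading constant for the normal random-effects model (Corollary 5.1).
3. **Exact validity.** The FDR is controlled even if the number of sites depends on the data and sites withhold results (Theorem 3.1).

## 2 Preliminaries

Let $\gamma$ be the standard normal law, with distribution function $\Phi$ and upper tail $\bar\Phi$. The $t$-statistic of coefficient $j$ at site $i$ is $T_{ij}=Y_{ij}/S_i$, where $Y_{ij}\sim\mathcal N(\theta_{ij},1)$ and $\nu_iS_i^2\sim\chi^2_{\nu_i}$ are independent. Let $Z_{ij}$ be the normal quantile of the $t_{\nu_i}$ distribution function at $T_{ij}$. Then $Z_{ij}\sim\gamma$ whenever $\beta^i_j=0$.

If $\theta\sim G$, then $Y$ has law $P_G=G*\gamma$, with likelihood ratio
$$L(x)=\frac{dP_G}{d\gamma}(x)=\int e^{\theta x-\theta^2/2}\,dG(\theta).$$
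This function is log-convex, with $L(0)\le1$ and $L(x)\le e^{x^2/2}$. For $0<\lambda\le1/2$, put
$$h_\lambda(u)=\frac{u-u^{1-\lambda}}\lambda-u+1,\qquad h_0(u)=u\log u-u+1 .$$
In particular $h_{1/2}(u)=(\sqrt u-1)^2$.

**Lemma 2.1.** *Let $0\le\lambda\le\lambda'\le1/2$.*

*(i) The function $h_\lambda$ is convex, $h_\lambda(1)=h_\lambda'(1)=0$ and $h'_\lambda\le1/\lambda$. For $u\ge1$ and $x\ge0$,*
$$h_\lambda(1+ux)\le u^2h_\lambda(1+x),\qquad h_0(u)\le u^\lambda h_\lambda(u)/(1-\lambda).$$

*(ii) We have $h_{\lambda'}(u)\le h_\lambda(u)\le(u-1)^2$ and $\lambda h_\lambda\le2\lambda'h_{\lambda'}$.*

*(iii) For every $\eta>0$ and all $u,v\ge0$, $\ h_0(u)\le(1+\eta)h_0(v)+C_\eta(u-v)^2$.*

A *channel* maps $Y$ to a random message $M$. With $Y\sim\gamma$, define its information and its divergences by
$$I=I(Y;M),\qquad D_\lambda=\mathbb E\,h_\lambda\big(\mathbb E[L(Y)\mid M]\big).$$
So $D_0$ is the Kullback–Leibler divergence between the laws of $M$ under $P_G$ and $\gamma$. Suppose a test of $\gamma$ against $P_G$, based on $m$ independent channels, has level $e_0$ and miss probability $e_1$. Hölder's inequality on the rejection and acceptance regions gives
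$$\prod_{i}(1-\lambda D_{\lambda,i})\le e_0^\lambda+e_1^{1-\lambda}. \tag{3}$$

We convert the budget into a significance level $\alpha\to0$ and a cutoff $t$ by
$$\alpha\log_2(1/\alpha)=\frac B{mp},\qquad \bar\Phi(t)=\alpha .$$
Write $\ell=\log(1/\epsilon)$. Under (2), $\alpha\gg\epsilon$ and $t^2/2\sim\log(1/\alpha)\le\ell$. Define
$$c=\inf\{u\ge1:\gamma(L>u)\le\alpha\},\qquad A_G=\{L>c\},\qquad \Psi_\lambda(G,\alpha)=\int_{A_G}h_\lambda(L)\,d\gamma .$$
The set $A_G$ consists of at most two half-lines, so $L\le c$ on $[-t,t]$. If $c>1$, then $\gamma(A_G)=\alpha$. In all cases $c\le1/\alpha$.

The quantity $\Psi_\lambda$ is the evidence in the most informative fraction $\alpha$ of outcomes. Its total over the sites must exceed the multiplicity penalty $\ell$. For $K\ge1$ we therefore set
$$\Lambda_K(G)=\frac{m\,\Psi_{K/\ell}(G,\alpha)}{\ell}.$$
The index $K/\ell$ caps the log-likelihood ratio of a single report at about $\ell/K$. This discounts reports that are decisive but unlikely to occur.

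## 3 Aggregating the Top Hits

Let $H=(\log p)^{3/5}$. Define a grid $t=x_0<x_1<\cdots$ by $\bar\Phi(x_l)=\alpha e^{-l/t}$, and let $l^*$ be the first index with $x_{l^*}\ge H$. A value $z$ is a *hit* if $|z|\ge t$. Its *grade* is the largest $l\le l^*$ with $x_l\le|z|$. A *score* is a function $F\ge0$ that vanishes on $(-t,t)$ and otherwise depends only on the sign and grade.

**Algorithm 1 (site $i$).**

1. Compute $Z_{i1},\dots,Z_{ip}$.
2. Send the index, sign and grade of each hit.

**Algorithm 2 (center).** The inputs are a level $q$ and a finite family $\mathcal F$ of scores.

1. For each $j$, compute
$$E_j=\frac1{|\mathcal F|}\sum_{F\in\mathcal F}E_j^F,\qquad E_j^F=\prod_{i=1}^m\frac{1+F(Z_{ij})\mathbf 1\{i\text{ reports }j\}}{1+\int F\,d\gamma}.$$
2. Find the largest $N$ such that at least $N$ of the $E_j$ are at least $p/(qN)$. Reject these hypotheses, or none if there is no such $N$.

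The last step is the e-BH procedure of Wang and Ramdas [21]. We use the family $\mathcal F$ constructed in the Appendix. It depends only on $(p,\alpha)$ and has $p^{o(1)}$ members.

### 3.1 Controlling the FDR

**Theorem 3.1.** *Algorithms 1 and 2 give $\mathrm{FDR}\le q$ for all designs, coefficients and noise levels. This remains true if each site's parameters depend on earlier sites' data, if sites omit any of their hits, and if $m$ is a finite stopping time.*

*Proof.* We use the standard argument for e-values [20, 21]. If $\beta_j^i=0$, the $i$th factor of $E_j^F$ has conditional mean at most one given the earlier sites. Hence $\tilde E_j=E_j\mathbf 1\{\beta^i_j=0\text{ for all }i\le m\}$ is a nonnegative supermartingale in $m$, started at one. Every rejected $j$ obeys $1/N\le qE_j/p$, so the false discovery proportion is at most $(q/p)\sum_j\tilde E_j$. Optional stopping completes the proof. ∎

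### 3.2 Counting the Bits

If $\Pi=\delta_G$ and both $G$ and $s$ are known, the sites can report only those hits with $s_jZ_{ij}\in A_G$ or $|Z_{ij}|\ge H/4$. We call this the *tailored version*.

**Lemma 3.2.** *Under (1) and (2), Algorithm 1 needs at most $(2+o(1))B$ bits in expectation. The tailored version needs at most $(1+o(1))B$.*

## 4 Communication Complexity

From now on (1) and (2) are in force, and $q\to0$ with $q=p^{-o(1)}$. A design is *orthogonal* if its columns are orthogonal. Our main result is the following.

**Theorem 4.1.** *Let $\Pi$ and $s$ be arbitrary. Suppose that some protocol with $m$ sites and budget $B$ is consistent on orthogonal designs. Then, for every $\eta>0$, top-hit aggregation with $\lceil(1+\eta)m\rceil$ sites, each sending at most $(2+o(1))B/m$ bits in expectation, is consistent on arbitrary designs.*

It follows by combining parts (a) and (b) of the next theorem, since $\Lambda_K$ is proportional to $m$ when $\alpha$ is held fixed.

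**Theorem 4.2.**

*(a) If a protocol with budget $B$ is consistent on orthogonal designs, then $\Pi\{\Lambda_K\ge1-\eta\}\to1$ for all $\eta>0$ and $K\ge1$.*

*(b) Suppose that, for some $\eta>0$, $\Pi\{\Lambda_K\ge1+\eta\}\to1$ for all $K\ge1$. Then top-hit aggregation is consistent on arbitrary designs, with budget $(2+o(1))B$.*

*(c) If in addition $\Pi=\delta_G$, the tailored version is consistent with budget $(1+o(1))B$.*

Parts (a) and (c) locate the threshold at $\Lambda=1$ for every $G$. The proof uses four lemmas, which are proved in the Appendix. The first isolates a single hypothesis by a direct-sum argument in the style of [5, 8].

**Lemma 4.3.** *Under the hypothesis of (a), there are $m$ independent channels with*
$$\sum_iI_i\le(1+o(1))\,m\alpha\log(1/\alpha), \tag{4}$$
*and a test based on their outputs with level at most $\epsilon\log p$. Its miss probability against $P_G$ tends to zero in $\Pi$-probability.*

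The second lemma is the central one.

**Lemma 4.4.** *For every $\eta>0$ there is $\eta'>0$ such that, if $0<\alpha\le\eta'$ and $0\le\lambda\le\eta'$, then every $G$ and every channel satisfy*
$$D_\lambda\le(1+\eta+\eta I)\big(\Psi_\lambda-\alpha h_\lambda(c)\big)+h_0(c)\Big(\eta\alpha+\frac{(1+\eta)I}{\log(1/\alpha)}\Big).$$

Take $\lambda=0$. The lemma says that a channel with $I\le\alpha\log(1/\alpha)$ has $D_0\le(1+o(1))\Psi_0(G,\alpha)$, uniformly in $G$. At low rates, no channel extracts appreciably more evidence than a report of the tails.

Summing the lemma over channels that satisfy (4), and using Lemma 2.1(i), we obtain for $\lambda\to0$
$$\sum_iD_{\lambda,i}\le(1+o(1))\,c^\lambda\,m\Psi_\lambda(G,\alpha). \tag{5}$$
The factor $c^\lambda$ matters only if a single hit carries a constant fraction of the evidence needed. The third lemma covers that case.

**Lemma 4.5.** *Suppose that (4) holds, that $\log c\ge\eta_0t^2$ for a fixed $\eta_0>0$, and that $mP_G(A_G)=O(1)$. Then $\sum_iD_{1/2,i}=O(1)$ and $\max_iD_{1/2,i}\to0$.*

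The last lemma shows that the center need not know $G$.

**Lemma 4.6.** *Fix $\eta>0$ and $K\ge1$. Uniformly over designs and over $G$ with $\Lambda_K(G)\ge1+\eta$,*
$$\mathbb P\Big(E_j<\frac2{q\epsilon}\,\Big|\,V_j=1,\,G_j=G\Big)\le e^{\sqrt K-\eta K}+e^{-\sqrt K/2}+o(1).$$
*The same holds for the tailored version.*

*Proof of Theorem 4.2.* Suppose (a) fails for some $\eta$ and $K$. Along a subsequence we can choose $G$ with $\Lambda_K(G)<1-\eta$ against which the test of Lemma 4.3 has vanishing miss probability. Let $\lambda=K/\ell$ and $a=\log c$. Passing to a further subsequence, we may assume that $a/\ell$ converges.

Suppose first that $a/\ell\to0$. By (5), $\lambda\sum_iD_{\lambda,i}\le(1-\eta)K+o(1)$. Inequality (8) in the Appendix, with $h_0(w)\le aw+1$ for $w\le c$, gives
$$\lambda D_{\lambda,i}\le\lambda(a+1+\Psi_\lambda)\le o(1)+K/m\to0 .$$
The left side of (3) is therefore at least $e^{-(1-\eta)K}-o(1)$. The right side is at most $e^{-K}+o(1)$, a contradiction.

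Suppose next that $a/\ell$ has a positive limit. Then $a\gtrsim t^2$. For $u\ge c$ we have $h_\lambda(u)\ge u\{(1-c^{-\lambda})/\lambda-1\}\gtrsim\ell u$, so $\Lambda_K<1$ forces $mP_G(A_G)=O(1)$. By Lemma 4.5, the left side of (3) with index $1/2$ stays away from zero. The right side tends to zero, again a contradiction.

For (b) and (c), let $p\to\infty$ and then $K\to\infty$ in Lemma 4.6. The expected number of $j$ with $V_j=1$ and $E_j<2/(q\epsilon)$ is $o(k)$. With probability tending to one, at least $k/2$ hypotheses reach the value $2/(q\epsilon)$, and Algorithm 2 then rejects all that do. So the power tends to one. Theorem 3.1 and Lemma 3.2 give the remaining claims. ∎

The factor two pays for watching both tails, and it cannot be avoided.

**Proposition 4.7.** *Fix $\eta\in(0,1)$ and any sequence $\epsilon\ll\alpha\ll1$. There are $m$ and $\Pi$ with the following property on orthogonal designs. For every $s$, some protocol with budget $(1+o(1))B$ is consistent. No single protocol with between $m$ and $2m$ sites and budget $(2-\eta)B$ is consistent for all $s$.*

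Finally, consider *blackboard protocols*, in which the sites write in turn on a public board for any number of rounds.

**Proposition 4.8.** *If a blackboard protocol with budget $B$ is consistent on orthogonal designs, then $\Pi\{m\Psi_{1/\ell}(G,\alpha)\ge c_0\}\to1$ for an absolute constant $c_0>0$. Consequently, top-hit aggregation at the same $\alpha$ is consistent with $m'$ sites whenever $m\log p\ll m'\le p^{O(1)}$.*

## 5 Examples

In both examples $\Pi=\delta_G$. The lower bounds refer to orthogonal designs, and the upper bounds hold for all designs.

### 5.1 Two Models of Heterogeneity

We start with the usual random-effects model.

**Corollary 5.1.** *Let $G=\mathcal N(\mu,\tau^2)$ and $u=\log\{m(\mu^2+\tau^4)/\ell\}$. Suppose that $u\to\infty$, that $|\mu|\sqrt u+\tau^2u\to0$, and that*
$$B^*:=\frac{p\log_2(p/k)}{\big(|\mu|+\tau^2\sqrt{u/2}\big)^2}\gg mk\log p .$$
*For every $\eta\in(0,1)$, consistency is possible with budget $(1+\eta)B^*$ and impossible with budget $(1-\eta)B^*$.*

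*Proof.* If $B\asymp B^*$, then $B\ll mp$ and $t^2\sim2u$. So $v:=|\mu|t+\tau^2t^2/2\to0$. We have
$$\log L(x)=\frac{\tau^2x^2+2\mu x-\mu^2}{2(1+\tau^2)}-\frac12\log(1+\tau^2).$$
This is at most $vx^2/t^2$ for $|x|\ge t$, and at least $(1-o(1))v$ on one of the two tails. Hence $\Psi_{K/\ell}\sim\alpha v^2/2$ and $\Lambda_K\sim B/B^*$. Apply Theorem 4.2. ∎

Next let the effect be strong but confined to a few sites:
$$G=(1-m^{-\xi})\delta_0+m^{-\xi}\delta_{\sqrt{2r\log m}},\qquad 1/2<\xi<1 .$$
We take $r$ above the classical detection boundary [6]. This boundary is $\xi-1/2$ for $\xi\le3/4$ and $(1-\sqrt{1-\xi})^2$ otherwise.

**Corollary 5.2.** *Let $m=p^{\kappa'+o(1)}$ with $\kappa'>0$, and define $u^*$ by*
$$\sqrt{u^*}=\begin{cases}\sqrt r+\sqrt{1-\xi},&\text{if }\sqrt r+\sqrt{1-\xi}\ge1,\\ 2\sqrt r+\sqrt{2r+1-2\xi},&\text{otherwise.}\end{cases}$$
*If $\kappa'u^*<\kappa$, the critical budget is $p\,m^{1-u^*+o(1)}$, for one-shot and blackboard protocols alike.*

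*Proof.* By Lemma 2.1(ii), $h_{K/\ell}(1+x)$ is within a factor $O(\log p)$ of $\min(x,x^2)$. Let $\alpha=m^{-u}$ with $u>r$. Substituting $x=\sqrt{2v\log m}$ in the integral gives $m\Psi_{K/\ell}=m^{e(u)+o(1)}$, where
$$e(u)=\max_{v\ge u}\min\big\{1-\xi-(\sqrt v-\sqrt r)^2,\ \ 2r+1-2\xi-(\sqrt v-2\sqrt r)^2\big\}.$$
Both terms are concave quadratics in $\sqrt v$, and the second equals twice the first plus $v-1$. It follows that $e(u)$ is positive just below $u^*$ and negative above it. Apply Theorem 4.2(b) and Proposition 4.8. ∎

### 5.2 Comparison with Other Methods

Knockoff aggregation [15] uses at least $p$ bits per site and requires the number of sites to be independent of the noise. For a common sparse mean, Braverman et al. [5] and Acharya et al. [1] prove lower bounds up to constant or logarithmic factors. Amiraz, Krauthgamer and Nadler [2] analyze thresholding followed by voting, given a lower bound on the common signal, and ask for matching lower bounds. Theorem 4.2 with $G=\delta_\mu$ supplies a sharp one in regime (2), for FDR and power in place of exact recovery.

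Sending only extreme statistics is an old idea, both in meta-analysis [22] and in sensor networks [14, 17]. The optimality results for sensors constrain the frequency or cost of transmissions. Our comparison is with all codes of the same length. The closest result of that kind known to us is due to Marco and Neuhoff [10], who show that scalar thresholding is optimal at low rates for a Gaussian source under squared error.

Testing between two known distributions under communication constraints is studied in [9, 11]. Dubey and Huo [7] treat multiple testing with known alternatives and coordinatewise quantizers. In the network methods of [12], different nodes hold different hypotheses. Multiplying e-values across studies is the basis of [18].

## 6 Discussion

One simple report is within an optimal factor of two of the best message, whatever the exchangeable heterogeneity. It needs no knowledge of the sparsity, the noise levels or the number of sites.

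The result has limits. The lower bounds are for orthogonal designs, so the optimality is minimax over designs with given standardized effects. A particular correlated design may admit a cheaper protocol. The power statements are asymptotic and concern full power. We have not treated dense signals, or budgets per site outside the range in (2), and the example in [15] lies outside our regime. It would be interesting to find the price of universality in those settings, and to design a small score family for practical use.

## A Technical Proofs

We use throughout that the normal hazard rate at $x\ge0$ lies between $x$ and $x+1$.

### Proof of Lemma 2.1

Part (i) follows by integrating $h_\lambda''(u)=(1-\lambda)u^{-1-\lambda}$. For (ii), note that $\lambda h_\lambda(u)=(1-\lambda)u+\lambda-u^{1-\lambda}$ is concave in $\lambda$ and vanishes at $\lambda=0,1$. Also $\log u\le u-1$ gives $h_0(u)\le(u-1)^2$.

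For (iii), fix a small $\zeta>0$. If $|u-v|\ge\zeta|u-1|$, use (ii). Otherwise $h_0(v)\ge h_0(1+(1-\zeta)(u-1))$. The ratio of the last expression to $h_0(u)$ tends to one as $\zeta\to0$, uniformly in $u$. For $u\ge1$ this follows from (i). On $[0,1]$ it holds because $h_0(u)/(u-1)^2$ is continuous and positive. ∎

### Proof of Lemma 3.2

A site with $N$ hits sends $N$ in unary and their positions in at most $N\log_2(ep/N)+1$ bits. It sends each sign and grade $l$ in $O(\log(l+2))$ bits, using a prefix-free code for the integers. We have $\mathbb EN\le(2\alpha+\epsilon)p$. The grade of a null hit has mean at most $t$, and every grade is at most $l^*=(\log p)^{O(1)}$. By concavity, the expected length is at most
$$(2+o(1))\alpha p\log_2(1/\alpha)+O(\alpha p\log t+k\log\log p)=(2+o(1))B/m .$$
In the tailored version, $\mathbb EN\le(\alpha+2\bar\Phi(H/4)+\epsilon)p=(1+o(1))\alpha p$. ∎

### Proof of Lemma 4.3

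By symmetry take all $s_j=1$. A consistent protocol makes at most $3k$ rejections with probability tending to one. Replace its output by the empty set when it makes more. The power still tends to one, since $\sum_jV_j/k\to1$ in $L^2$.

Let $M$ be the whole transcript. Let $W_j$ consist of the shared randomness and all $(V_{j'},G_{j'})$ with $j'\ne j$. On orthogonal designs, the $Y_{ij}$ are independent given the shared randomness and all the $(V_j,G_j)$. Mutual information is superadditive over independent inputs, and the entropy of $M$ given the shared randomness is at most $B\log2$. Hence
$$(1-\epsilon)\sum_j\sum_iI(Y_{ij};M\mid W_j,V_j=0)\le B\log2=mp\,\alpha\log(1/\alpha).$$

Given $W_j$, site $i$ can simulate all of its data from $Y_{ij}$ and private randomness. Each value of $(j,W_j)$ thus defines $m$ independent channels and a test of hypothesis $j$. Average over $W_j$ and a uniform $j$. The total information has mean at most $m\alpha\log(1/\alpha)/(1-\epsilon)$. The level has mean at most $3\epsilon/(1-\epsilon)$. The $\Pi$-averaged miss probability has mean $o(1)$.

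By Markov's inequality, on an event of probability $1-o(1)$ the level is at most $\epsilon\log p$ and the averaged miss probability is $o(1)$. Some point of this event satisfies (4). ∎

### Proof of Lemma 4.4

We first bound the evidence in a single message. Transportation inequalities were used for data processing bounds in [5, 13].

**Lemma A.1.** *For every $\eta>0$, the following holds for all sufficiently large $t$. Let $f$ be positive and log-convex, with $f\le c$ on $[-t,t]$. Put $f_c=\min(f,c)$ and suppose that $\int f_c\,d\gamma=1$. Then every law $Q$, with $d=\mathrm{KL}(Q\|\gamma)<\infty$, satisfies*
$$h_0\Big(\int f_c\,dQ\Big)\le h_0(c)\Big((1+\eta)\frac{2d}{t^2}+\eta\bar\Phi(t)\Big).$$

*Proof.* Write $h=h_0$, $g=\log f_c$ and $a=\log c\ge0$. If $a=0$, then $f_c\equiv1$ and there is nothing to prove. Fix a small $\zeta\le1/10$. All $o(\cdot)$ terms below are uniform in $f,c,Q$ as $t\to\infty$.

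For $|z|<t$ and every $y$,
$$|g(y)-g(z)|\le(a-g(z))\frac{|y-z|}{t-|z|}. \tag{6}$$
The upper bound on $g(y)$ follows from convexity if $|y-z|\le t-|z|$, and from $g\le a$ otherwise. The lower bound follows from a supporting line of $\log f$ at $z$, whose slope is at most $(a-g(z))/(t-|z|)$ in absolute value. Jensen's inequality gives $\int g\,d\gamma\le0$, so (6) with $z=0$ yields $g(0)\le a/(t+1)$.

*Case 1: $a\le\zeta^3t^2$.* Let $\pi=\gamma(|x|>\zeta t)$, so that $c^2\pi=o(1)$. On $|x|\le\zeta t$ we have $g\le v:=(1-\zeta)g(0)+\zeta a$. Thus $1\le(1-\pi)e^v+\pi c$, which gives $1-e^v\le2\pi c\min(a,1)$ and $v\ge-o(a)$. Hence $g(0)\ge-2\zeta a$. By (6),
$$|g(x)-g(0)|\le2a|x|/t\ \text{ for all }x,\qquad g(x)\ge-4\zeta a\ \text{ for }|x|\le\zeta t. \tag{7}$$

Talagrand's inequality [16] provides a coupling of $Y\sim Q$ and $Z\sim\gamma$ with $\mathbb E(Y-Z)^2\le2d$. Let $Y'=Y$ if $|Z|\le\zeta t$, and $Y'=Z$ otherwise.

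The function $\phi(u,w)=w\,h(u/w)$ is jointly convex. Since $h(e^x)/x^2=\int_0^1se^{sx}ds$ increases on $\mathbb R$, (6) implies for $|z|\le\zeta t$ that
$$\phi(f_c(y),f_c(z))\le\phi(c,f_c(z))\frac{(y-z)^2}{(1-\zeta)^2t^2}.$$
Next, $\phi(c,ce^{-b})=c(b-1+e^{-b})$ increases in $b\ge0$, its ratio to $b^2$ decreases, and it equals $h(c)$ at $b=a$. So (7) gives $\phi(c,f_c(z))\le(1+4\zeta)^2h(c)$. As $\mathbb Ef_c(Z)=1$, Jensen's inequality yields
$$h(\mathbb Ef_c(Y'))\le\mathbb E\,\phi(f_c(Y'),f_c(Z))\le(1+O(\zeta))\,h(c)\,\frac{2d}{t^2}.$$

It remains to bound $\Delta=\mathbb E[f_c(Y)-f_c(Y')]$. We use $|f_c(y)-f_c(z)|\le c|g(y)-g(z)|$. By (6) and (7), this is at most $40ac|y-z|/t$ for $|z|\le0.9t$, and at most $2ac(|y-z|+2|z|)/t$ for all $z$. By Cauchy–Schwarz,
$$|\Delta|\le\frac{40ac}t\big(\sqrt{2\pi d}+e^{-0.4t^2}\big).$$
Since $a^2\le2h(c)$, we get $\Delta^2=o(h(c))\,(d/t^2+\bar\Phi(t))$. Lemma 2.1(iii) finishes this case.

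*Case 2: $a>\zeta^3t^2$.* Now $h(c)\sim ac\gtrsim ct^2$, so terms of size $o(c)d$ are negligible. Let $r=dQ/d\gamma$, so that $d=\int h(r)\,d\gamma$. Let $S=\{|x|>(1-\zeta)t\}$, and now put $\pi=\gamma(S)\le e^{-(1-\zeta)^2t^2/2}$. Outside $S$, (6) and $g(0)\le a/(t+1)$ give $f_c\le c^{1-\zeta/2}$.

If $c\pi>1/t$, then $a\ge(1-O(\zeta))t^2/2$. Jensen's inequality under the probability measure $f_c\,d\gamma$ gives
$$h\Big(\int rf_c\,d\gamma\Big)\le cd\le(1+O(\zeta))\,h(c)\,\frac{2d}{t^2}.$$

So assume $c\pi\le1/t$, and put $\Delta=\int(r-1)f_c\,d\gamma$. If $\Delta\le0$, we use $h(r)\ge(1-r)_+^2/2$ to get
$$h(1+\Delta)\le\Delta^2\le\int(1-r)_+^2\,d\gamma\int f_c^2\,d\gamma\le2d\,(c^{1-\zeta/2}+c^2\pi)=o(c)d .$$

If $\Delta>0$, then $\Delta\le u+cw$, where
$$u=\int_{S^c}(r-1)_+f_c\,d\gamma,\qquad w=\int_S(r-1)_+\,d\gamma\le1 .$$
Write $\tilde h(x)=h(1+x)$. Jensen's inequality gives $\tilde h(u)\le c^{1-\zeta/2}d$ and $\pi\tilde h(w/\pi)\le d$.

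The function $y\mapsto\tilde h(e^y)=\int_{-\infty}^ye^x\log(1+e^x)\,dx$ is log-concave. Indeed, primitives of log-concave functions are log-concave, and $\log(1+e^x)$ is the primitive of the logistic function. Since $c\le1/\pi$, the ratio $\tilde h(cw)/\tilde h(w/\pi)$ is therefore nondecreasing in $w$. Evaluating it at $w=1$, we obtain
$$\tilde h(cw)\le\frac{\tilde h(c)}{\pi\tilde h(1/\pi)}\,d=(1+o(1))\frac{h(c)\,d}{\log(1/\pi)}\le(1+O(\zeta))\,h(c)\,\frac{2d}{t^2}.$$
Finally, convexity and Lemma 2.1(i) give $\tilde h(u+cw)\le(1+\zeta)\tilde h(cw)+(1+1/\zeta)\tilde h(u)$. Taking $\zeta$ small proves the lemma. ∎

We now prove Lemma 4.4. Let $Q$ be the null posterior law of $Y$ given $M$, so that $\mathbb E\,\mathrm{KL}(Q\|\gamma)=I$. Put
$$L_c=\min(L,c),\qquad\delta=\int(L-c)_+\,d\gamma,\qquad J=\int\big[h_\lambda(\max(L,c))-h_\lambda(c)\big]d\gamma .$$
Note that $J=\Psi_\lambda-\alpha h_\lambda(c)$. Increments of a convex function increase, and $\int L_c\,dQ\le c$. Hence
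$$h_\lambda\Big(\int L\,dQ\Big)-h_\lambda\Big(\int L_c\,dQ\Big)\le h_\lambda\Big(\int\max(L,c)\,dQ\Big)-h_\lambda(c).$$
Apply Jensen's inequality on the right and average over $M$ to get
$$D_\lambda\le\mathbb E\,h_0\Big(\int L_c\,dQ\Big)+J. \tag{8}$$

The function $f=L+\delta$ is log-convex and at most $c+\delta$ on $[-t,t]$. Its truncation at $c+\delta$ is $L_c+\delta$, which has mean one. Apply Lemma A.1 to $f$, and use Lemma 2.1(iii) twice to remove the shifts by $\delta$. Since $t^2/2\sim\log(1/\alpha)$, for small $\alpha$ this gives
$$\mathbb E\,h_0\Big(\int L_c\,dQ\Big)\le h_0(c)\Big(\eta\alpha+\frac{(1+\eta)I}{\log(1/\alpha)}\Big)+C_\eta\delta^2(1+I).$$

It remains to show that $\delta^2\le o(1)J$ as $\alpha,\lambda\to0$. Let $x=(L-c)_+$, which is supported on a set of measure at most $\alpha$. By convexity, $J\ge\int h_\lambda(1+x)\,d\gamma$. Split $\delta=\delta_1+\delta_2$ according to whether $x\le W$ or $x>W$. Then
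$$\delta_1^2\le\alpha\int_{x\le W}x^2\,d\gamma\le\alpha C_WJ,\qquad\delta_2^2\le\delta_2\le\frac{W}{h_\lambda(1+W)}J .$$
Choose $W$ large, and then $\alpha$ and $\lambda$ small. ∎

### Proof of Lemma 4.5

For every channel, every $b>0$ and every $W\ge e^2$,
$$D_{1/2}\lesssim P_G(L>b)+I\Big(\frac b{\log W}+W\int_{L\le b}L^2\,d\gamma\Big). \tag{9}$$
To see this, let $r=dQ/d\gamma$ and split $\int(r-1)L\,d\gamma$ into three parts.

- The part over $\{L>b\}$ has mean absolute value at most $2P_G(L>b)$.
- On $\{L\le b,\ r>W\}$ we have $r\le2h_0(r)/\log W$. So this part has mean absolute value at most $2bI/\log W$.
- On $\{L\le b,\ r\le W\}$ we have $(r-1)^2\le2Wh_0(r)$. So this part has mean square at most $2WI\int_{L\le b}L^2d\gamma$.

Now (9) follows from $h_{1/2}(1+x)\le\min(|x|,x^2)$.

Let $\rho=P_G(A_G)=\bar\Phi(z)$. Since $c\alpha\le\rho=O(1/m)$, we have $z\to\infty$ and $z\le t$. We claim that, with $C_1=8/\eta_0$,
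$$P_G(L>c/N)\le4\rho N^{C_1z/t}\qquad\text{for }1\le N\le\sqrt c. \tag{10}$$
Suppose $0<x\le2t$ and $L(x)>c/N$. Since $L(0)\le1$, the slope of $\log L$ beyond $x$ is at least $\eta_0t/4$. So $x+s\in A_G$ for $s=4\log N/(\eta_0t)$. The pair of laws of $Y$ and $Y+s$ arises from $\mathcal N(0,1)$ and $\mathcal N(s,1)$ by adding an independent $\theta\sim G$. The Neyman–Pearson lemma therefore gives
$$P_G(Y+s\in A_G)\le\bar\Phi(z-s)\le\rho e^{2sz}.$$
Negative $x$ are handled in the same way. Lastly, $P_G(|Y|>2t)\le\rho+2c\bar\Phi(2t)\le2\rho$. This proves (10).

Fix $\zeta>0$ with $\zeta\le\eta_0/4$ and $\zeta(C_1+1)\le1/2$. Put $b=cz^2/t^2$ and $b'=be^{-\zeta z^2}$. Since $(t/z)^{z/t}$ is bounded and $\rho\le e^{-z^2/2}$, (10) yields
$$P_G(L>b)\lesssim\rho,\qquad P_G(L>b')\lesssim e^{-\zeta z^2},\qquad\int_{L\le b}L^2d\gamma\le b'+bP_G(L>b')\lesssim b' .$$
Apply (9) with $b$ and $W=e^{\zeta z^2/2}$. This gives $D_{1/2,i}\lesssim\rho+cI_i/t^2$, and by (4) the sum over $i$ is $O(m\rho)=O(1)$. Apply (9) again with $b'$ and $W=e^2$. This gives
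$$D_{1/2,i}\lesssim e^{-\zeta z^2}+b'm\alpha t^2\lesssim z^2e^{-\zeta z^2}\to0 .$$
∎

### Construction of $\mathcal F$ and proof of Lemma 4.6

Let $\zeta=(\log p)^{-1/10}$ and $\mathcal B=\{0\}\cup\{e^{\zeta n}:n\in\mathbb Z,\ |\zeta n|\le2H^2\}$. Convex functions on $[0,1]$ with bounded values and bounded Lipschitz constants have sup-norm $\delta$-nets of log-cardinality $O(\delta^{-1/2})$ [19, Corollary 2.7.10]. By rescaling, the convex $H$-Lipschitz functions on $[0,H]$ bounded by $3H^2$ have a $\zeta$-net $\mathcal V$ with $\log|\mathcal V|=O(H/\sqrt\zeta)$.

A *one-sided score* is specified by $1\le l_0\le l^*$, by $b_0,b_1\in\mathcal B$, and by $w\in\{0\}\cup\{e^{v-\zeta}:v\in\mathcal V\}$. For $l_0\le l\le l^*-2$, its value on positive hits of grade $l+1$ is
$$b_0+b_1y+y^2w(y),\qquad y=x_l-x_{l_0}.$$
It is zero elsewhere. The family $\mathcal F$ contains every sum of a one-sided score and the reflection of another. It also contains $F_*=e^{H^2/64}\mathbf 1\{|z|\ge x'\}$, where $x'$ is the first grid point that is at least $H/4$. Thus
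$$\log|\mathcal F|=O((\log p)^{13/20})=o(\ell).$$

By symmetry take $s_j=1$. It suffices to find $F\in\mathcal F$ with $E_j^F\ge2|\mathcal F|/(q\epsilon)=e^{(1+o(1))\ell}$, except with the stated probability. The score we choose will vanish on all hits that the tailored version omits. Let $\lambda=K/\ell$ and $\omega=G(|\theta|>H/2)$. Grid spacings lie between $1/(t(H+2))$ and $1$.

*Step 1: very large effects.* Suppose $m\omega\ge\sqrt K$. Under the null, since $\nu_i\gg H^2$,
$$\mathbb P(T_{ij}\ge H/3)\le\bar\Phi(0.3H)+\mathbb P(S_i<0.9)\le\bar\Phi(H/4+1).$$
So $|T_{ij}|\ge H/3$ implies $|Z_{ij}|\ge x'$. Given $|\theta_{ij}|>H/2$, this event has probability at least $1/2$. Hence some site reports such a hit with probability at least $1-e^{-\sqrt K/2}$. Since $m\int F_*\,d\gamma\to0$, we then have $E_j^{F_*}\ge e^{H^2/64}/2$, which exceeds every power of $p$. From now on assume $m\omega<\sqrt K$.

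*Step 2: studentization.* The likelihood ratio of $Z_{ij}$ is $\tilde L_i(z)=\mathbb E_0[L(Y_{ij})\mid Z_{ij}=z]$, where $\mathbb E_0$ is the null expectation. Let $z>0$ correspond to $T_{ij}=\tau$. Then $\tau\ge z$, because the $t$ law has heavier tails than $\gamma$.

Given $T_{ij}=\tau$, the null law of $S_i$ is that of $\chi_{\nu_i+1}/\sqrt{\nu_i+\tau^2}$. Also $\mathbb E\chi_{\nu_i+1}\ge\sqrt{\nu_i}$. Therefore
$$\mathbb E_0[Y_{ij}\mid Z_{ij}=z]\ge\frac\tau{\sqrt{1+\tau^2/\nu_i}}\ge z-\frac{z^3}{2\nu_i}.$$
Since $tH^4=o(\nu_i)$, this is at least $x_l$ whenever $z$ has grade $l+1<l^*$.

*Step 3: choosing the score.* Let $L^\circ(x)=\int_{|\theta|\le H/2}e^{\theta x-\theta^2/2}dG(\theta)$ and $A^\circ=A_G\cap\{L^\circ>1\}$. As $h'_\lambda\le1/\lambda$,
$$\int_{A^\circ}h_\lambda(L^\circ)\,d\gamma\ge\Psi_\lambda-\omega/\lambda .$$
The region $|x|>H-2$ contributes at most $2\bar\Phi(H/2-2)/\lambda=o(1/m)$ to this integral.

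The positive part of $A^\circ$ is empty or is an open half-line in $(t,\infty)$, on which $L^\circ$ increases. Let $x_{l_0}$ be its first grid point. If there is none with $l_0\le l^*-2$, use the zero score on this side. Otherwise Taylor's formula gives
$$L^\circ(x_{l_0}+y)-1=\big(L^\circ(x_{l_0})-1\big)+(L^\circ)'(x_{l_0})\,y+y^2w^\circ(y),$$
where $w^\circ(y)=\int_0^1(1-s)(L^\circ)''(x_{l_0}+sy)\,ds$.

All three terms are nonnegative. The two coefficients and $w^\circ(0)$ are at most $e^{H^2}$. Moreover $w^\circ$ is a mixture of exponentials with rates in $[-H/2,H/2]$, so $\log w^\circ$ is convex and $H/2$-Lipschitz. Round the two coefficients down into $\mathcal B$. If $w^\circ(0)<e^{-2H^2}$, take $w=0$. Otherwise the net provides $w$ with $e^{-2\zeta}w^\circ\le w\le w^\circ$. On grade $l+1$, for $l_0\le l\le l^*-2$, the resulting score obeys
$$e^{-2\zeta}\big(L^\circ(x_l)-1\big)-e^{-H^2}\le F\le L^\circ(x_l)-1 .$$
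Treat the negative side in the same way.

The upper bound, Step 2 and Jensen's inequality give $\tilde L_i\ge1+F$ wherever $F>0$. For the lower bound, note that $[x_{l+1},x_{l+2})$ has $e^{-2/t}$ times the measure of $[x_{l-1},x_l)$. Monotonicity of $L^\circ$ and Lemma 2.1(i) then give
$$\int h_\lambda(1+F)\,d\gamma\ge e^{-2/t-4\zeta}(\Psi_\lambda-\omega/\lambda)-o(1/m).$$

*Step 4: a Chernoff bound.* Given $V_j=1$ and $G_j=G$, the $Z_{ij}$ are independent over $i$. Hence
$$\mathbb E\,(E_j^F)^{-\lambda}\le\prod_i\exp\Big(-\int\big[\tilde L_i\{1-(1+F)^{-\lambda}\}-\lambda F\big]d\gamma\Big)\le\exp\Big(-m\lambda\int h_\lambda(1+F)\,d\gamma\Big).$$
By Step 3, this is at most $\exp(-(1+\eta)K+\sqrt K+o(1))$. Markov's inequality at the value $e^{(1+o(1))\ell}$ costs a factor $e^{K+o(1)}$, which proves the lemma. ∎

### Proof of Proposition 4.7

Let $\mu=\sqrt t$, $G_\pm=\delta_{\pm\mu}$ and $\bar G=(G_++G_-)/2$. For $G_\pm$ we have $c=e^a$ with $a=\mu t-\mu^2/2\sim t^{3/2}$. Normal overshoots beyond $t$ are of order $1/t$, while $\mu/t\to0$ and $a/\ell\to0$. So for $\alpha'\asymp\alpha$ and $\lambda=O(1/\ell)$,
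$$\Psi_\lambda(G_\pm,\alpha')\sim\alpha'ca,\qquad\Psi_0(\bar G,\alpha')\sim\alpha'ca/2,\qquad P_{G_\pm}(L>c)\sim\alpha c .$$
Take $\Pi=\delta_{G_+}$ and $m=\lceil(1+\eta/4)\ell/(\alpha ca)\rceil$. Then (2) holds, and Theorem 4.2(c) gives the first claim.

Suppose one protocol with $m'\in[m,2m]$ sites and budget $(2-\eta)B$ is consistent for all $s$. It is then consistent for uniformly random $s$, that is, for $\Pi$ uniform on $\{G_+,G_-\}$. Take the channels from Lemma 4.3, and write $D^\pm$ and $\bar D$ for their divergences under $G_\pm$ and $\bar G$. Data processing, applied to the test, gives $\sum_iD^\pm_{0,i}\ge(1-o(1))\ell$ for both signs. On the other hand,
$$h_0(u)+h_0(v)-2h_0\Big(\frac{u+v}2\Big)\le\frac{(u-v)^2}{u+v}\le4h_{1/2}(u)+4h_{1/2}(v).$$
By (5) with $\lambda=0$, we have $2\sum_i\bar D_{0,i}\le(2-\eta+o(1))m\alpha ca$. By (9) with $b=c$ and $W=\sqrt c$, and since $\int L^2d\gamma=e^t$,
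$$\sum_iD^\pm_{1/2,i}\lesssim m\alpha c\,(1+t^2/a)=o(m\alpha ca).$$
Together these give $2\le(2-\eta)(1+\eta/4)$, which is false. ∎

### Proof of Proposition 4.8

The proof of Lemma 4.3 also applies to a blackboard transcript. It yields a blackboard protocol on inputs $Y_1,\dots,Y_m$ with the same error bounds. Inequality (4) holds with $I_i$ the null information between $Y_i$ and the transcript.

Regard the transcript as a channel from $Y_i$, with the other inputs drawn from $\gamma$. Lemma 2 of [5] states the following for any blackboard protocol with independent inputs. The squared Hellinger distance produced by changing the laws of all inputs is at most an absolute constant times the sum of those produced by changing one input at a time.

Hence $\sum_iD_{1/2,i}\gtrsim1$ for every $G$ against which the miss probability is small. Take $\lambda=1/\ell$, so that $c^\lambda\le e$. Lemma 2.1(ii) and (5) give $m\Psi_{1/\ell}\gtrsim1$, which is the first claim. Lemma 2.1(ii) also gives $\Psi_{K/\ell}\ge\Psi_{1/\ell}/(2K)$. With $m'\gg m\log p$ sites, $\Lambda_K$ therefore tends to infinity in $\Pi$-probability, and Theorem 4.2(b) applies. ∎
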